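# Lower Bounds for MINRES with Block Parareal Preconditioners in Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mathew, Sarkis and Schaerer precondition the optimality system of a parabolic control problem with $n$ parareal iterations on $k$ time subdomains of $m$ fine steps each. We study the worst-case number of MINRES iterations for this preconditioner, with backward Euler time stepping and no terminal cost. Fix $n$, the regularization parameter and the tolerance, let $k\ge n+2$, and let $m$ be large. For the heat equation on a sufficiently fine spatial mesh, at least a constant times $m^{1/(4n+2)}+\min\{k,m\}$ iterations are needed. The worst-case parallel time is therefore at least proportional to the total number of time steps. Under a $d$-dimensional Weyl bound on the spatial eigenvalues, the count is at most of order
$$\min\Big\{\omega\,m^{\frac d{4n+2}},\ \omega\,(m/\omega)^{\frac d{2n+1+d}},\ m\Big\},\qquad \omega=k^{1+d/2}.$$
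For $2\le d\le 2n$ we construct spatial matrices that attain this order in all three regimes. Finally, for the heat equation on fine meshes, the count is bounded uniformly in $k$ and $m$ if and only if $n\ge \log m/(2\log(1/\rho))-O(1)$, where $\rho=0.2984\ldots$.

**Key words.** Parabolic control, parareal, MINRES, lower bounds, residual polynomials, Weyl's law

**AMS subject classifications.** 65F10, 65M55, 49J20, 41A10

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral domain. Let $\mathcal A:H_0^1(\Omega)\to H^{-1}(\Omega)$ be symmetric and coercive, and let $\mathcal B$ be an operator of norm at most one on $L^2(\Omega)$. Both are independent of time. Given a target $\tilde y$ and $r>0$, we minimize
$$\frac12\int_0^1\|y-\tilde y\|_{L^2(\Omega)}^2\,dt+\frac r2\int_0^1\|u\|_{L^2(\Omega)}^2\,dt
\quad\text{subject to}\quad y_t+\mathcal Ay=\mathcal Bu,\quad y(0)=0. \tag{1.1}$$

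Mathew, Sarkis and Schaerer [11] solve a discretization of (1.1) by MINRES with a block diagonal preconditioner. Their second algorithm applies the preconditioner by sequential time stepping. Their third replaces each sequential solve by $n$ parareal iterations on $k$ subintervals, each containing $m$ steps of size $\tau=1/(mk)$.

The analysis in [11] gives a bounded iteration count when $\rho^{2n}$ is small compared with $\tau$. Here $\rho=0.2984\ldots$ is the parareal contraction factor of Gander and Vandewalle [8]. The experiments in [11] show spectral constants that grow as $\tau$ decreases, but MINRES counts that hardly change, even for $n=2$. This suggests that the dependence on $\tau$ comes from harmless outlying eigenvalues, and that a fixed $n$ might suffice.

In this paper we show that a fixed $n$ does not suffice, and we quantify the loss. For fixed $n$, $r$ and tolerance, $k\ge n+2$ and large $m$, the results are as follows.

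- For the heat equation on a fine spatial mesh, the worst-case count is at least of order $m^{1/(4n+2)}+\min\{k,m\}$ (Theorem 5.4). This is sharp when $k\ge m$, and also when $d=1$ and $k$ is fixed. It limits the worst-case parallel speedup to a constant (Corollary 6.1).
- The three-regime upper bound in the abstract holds under a Weyl bound (Theorem 4.1). For $2\le d\le2n$ it cannot be improved in that class (Theorem 5.5). This includes the dimension $d=2$ of [11], for every $n$.

The theorems also track the tolerance. When it is at most $\tau^3$, the lower bounds are attained from a zero initial guess with a suitable target. This holds for the one-dimensional model problem of [11] and for our extremal examples (Theorem 5.6). Theorem 6.2 determines how fast $n$ must grow to remove the loss.

Several earlier results are close to ours. Southworth, Mitchell, Hessenthaler and Danieli [13, Corollary 3] showed that the norm of one parareal iteration, measured on all fine points, carries an extra factor as large as $\sqrt m$. The same effect produces our outlying eigenvalues. That a good preconditioner for a matrix can be a poor one for its normal equations is known from [5, 9]. Du, Sarkis, Schaerer and Szyld [7] use parareal differently, as an inexact inner solver for the reduced system.

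Norm and condition number estimates do not give lower bounds for MINRES, since a Krylov method can remove outliers [1]. Potential theory describes this removal [3, 4], and lower bounds for freely chosen matrices with outliers appear in [6]. Here the preconditioner dictates the spectrum, so we must locate its eigenvalues and control the gaps between them.

In § 2 we reduce the preconditioned system to a symmetric form. In § 3 we describe the eigenvalues produced by one spatial mode. Upper and lower bounds are proved in § 4 and § 5, and § 6 draws the consequences for parallel scalability.

## 2. The discretization and the preconditioned system

We use the discretization of [11] with the backward Euler scheme, $m\ge2$ and $n\ge1$. Let $M_h$ and $A_h$ be the mass and stiffness matrices of the state space $Y_h$. Let $R_h$ be the control mass matrix and $B_h$ the control matrix, so that $B_hR_h^{-1}B_h^T\le M_h$.

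States are continuous and piecewise linear in time and vanish at time zero. Their space-time mass matrix is $\mathbf K$. Put $\mathbf G=r\tau I\otimes R_h$ and $\mathbf N=-\tau I\otimes B_h$. Let $\mathbf E$ be block lower bidiagonal, with diagonal blocks $M_h+\tau A_h$ and subdiagonal blocks $-M_h$. For a target $\tilde{\mathbf y}$ in the discrete state space, the optimal control solves
$$\mathbf H\begin{bmatrix}\mathbf w\\ \mathbf u\end{bmatrix}:=
\begin{bmatrix}\mathbf E\mathbf K^{-1}\mathbf E^T&\mathbf N\\ \mathbf N^T&-\mathbf G\end{bmatrix}
\begin{bmatrix}\mathbf w\\ \mathbf u\end{bmatrix}
=\begin{bmatrix}\mathbf 0\\ \mathbf N^T\mathbf E^{-T}\mathbf K\tilde{\mathbf y}\end{bmatrix}. \tag{2.1}$$

**The preconditioner.** Let $T_l=l/k$. The fine and coarse propagators are $\mathcal F=(I+\tau M_h^{-1}A_h)^{-m}$ and $\mathcal G=(I+k^{-1}M_h^{-1}A_h)^{-1}$. To approximate $\mathbf E^{-1}\mathbf s$, start from $Z^0=0$ and perform $n$ iterations of
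$$Z_0^{i+1}=0,\qquad Z_{l+1}^{i+1}=\mathcal GZ_l^{i+1}+(\mathcal F-\mathcal G)Z_l^i+s_{l+1}.$$
Here $s_{l+1}$ is the value at $T_{l+1}$ of the fine solution with source $\mathbf s$ and zero data at $T_l$. This is the standard parareal iteration, whose error recursion is the one analyzed in [11, Lemma 4.3].

Marching from $Z_l^n$ on each $[T_l,T_{l+1}]$ gives a function $\mathbf E_n^{-1}\mathbf s$ that may jump at the points $T_l$. Let $\widehat{\mathbf K}$ be the mass matrix of such functions. The preconditioner of [11] is given by
$$\mathbf P_n^{-1}=\operatorname{blockdiag}\big(\mathbf E_n^{-T}\widehat{\mathbf K}\mathbf E_n^{-1},\ \mathbf G^{-1}\big).$$

**The iteration count.** Write the tolerance as $e^{-L}$ with $L\ge1$. For a finite set $\Sigma\subset\mathbb R\setminus\{0\}$, let $\mathcal N(\Sigma,L)$ be the least degree of a polynomial $q$ with $q(0)=1$ and $|q|\le e^{-L}$ on $\Sigma$. Set
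$$\mathcal N:=\mathcal N\big(\operatorname{spec}(\mathbf P_n^{-1}\mathbf H),L\big).$$
In exact arithmetic, $\mathcal N$ is the largest number of MINRES steps, over all initial residuals, needed to reduce the $\mathbf P_n^{-1}$-norm of the residual by the factor $e^{-L}$; see [10, § 3.1].

**Assumptions.** Let $A_hv_j=\lambda_jM_hv_j$, with $M_h$-orthonormal $v_j$. We always assume (W) below. Conditions (S) and (D) are used only where stated.

- **(W)** $\lambda_j\ge c_Wj^{2/d}$ for all $j$.
- **(S)** For each $\lambda\in[1,1/\tau]$ there is a $j$ with $|\lambda_j-\lambda|\le C_S\sqrt\lambda$.
- **(D)** $B_hR_h^{-1}B_h^Tv_j=b_j^2M_hv_j$ for all $j$, with $b_j\ge1/2$ when $\lambda_j\le1/\tau$.

The positive constants $c$, $C$, $m_0$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $n,d,r,c_W,C_S$. An *absolute* constant depends on none of these.

*Remark 1.* For $\mathcal A=-\Delta$ and conforming elements, (W) follows from Weyl's law and the min-max principle. For fixed $\zeta\in C_c^\infty(\Omega)$ and $\lambda\ge1$, the function $v=\zeta e^{i\sqrt\lambda x_1}$ satisfies $\|(-\Delta-\lambda)v\|\le C\sqrt\lambda\|v\|$. Hence the exact eigenvalues satisfy (S). So do the discrete ones for $h\le h_0(\tau)$, with $C_S$ depending only on $\Omega$.

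The model problem of [11, § 5] has $\Omega=(0,1)$, $\mathcal B=I$, piecewise linear states and piecewise constant controls. On a uniform mesh,
$$\sqrt{\lambda_j}=\frac{\sqrt{12}\,\sin(j\pi h/2)}{h\sqrt{2+\cos j\pi h}},\qquad B_hR_h^{-1}B_h^T=M_h-\frac{h^2}{12}A_h .$$
Thus (W), (S) and (D) all hold for this problem when $h^2\le\tau$.

**A symmetric form.** Give states, discontinuous states and controls the inner products defined by $\mathbf K$, $\widehat{\mathbf K}$ and $\mathbf G$, and denote adjoints by $*$. Define
$$W=\mathbf E_n^{-1}\mathbf E,\qquad Q=W^*W,\qquad \mathcal S=\mathbf E^{-1}\mathbf N.$$
The operator $Q$ is positive definite by Lemma 3.2 below. With $y=\mathbf K^{-1}\mathbf E^T\mathbf w$, the matrix $\mathbf P_n^{-1}\mathbf H$ acts as $(y,u)\mapsto(Q(y+\mathcal Su),\,\mathcal S^*y-u)$. The map $(\mathbf w,\mathbf u)\mapsto(Q^{-1/2}y,\mathbf u)$ is an isometry from the $\mathbf P_n$-norm, and it transforms $\mathbf P_n^{-1}\mathbf H$ into
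$$\mathcal T=\begin{bmatrix}Q&Q^{1/2}\mathcal S\\ \mathcal S^*Q^{1/2}&-I\end{bmatrix}. \tag{2.2}$$

Let $\partial_\tau$ be the backward difference quotient. The Euclidean norm of $(\partial_\tau+\lambda)^{-1}$ is at most $1/\lambda$. A scalar piecewise linear function $v$ with nodal values $v_i$ satisfies
$$\frac\tau6\sum v_i^2\le\|v\|_{L^2}^2\le\tau\sum v_i^2. \tag{2.3}$$
Consequently,
$$\|\mathcal S\|\le\frac1{\sqrt r\,\min_j\lambda_j},\qquad \|\mathcal S^*y\|\le\frac{\|y\|}{\sqrt r\,\lambda_j}\quad\text{if $y$ lies in the spatial mode } v_j. \tag{2.4}$$

**Lemma 2.1.** *Let $\mathcal T$ have the form (2.2), with $Q$ positive definite and $\mathcal S$ arbitrary.*

*(i) The nonpositive eigenvalues of $\mathcal T$ lie in $[-1-\|\mathcal S\|^2,-1]$.*

*(ii) For $\mu>0$, let $\Gamma_\mu=(I+\mathcal S\mathcal S^*/(1+\mu))^{-1}$. The number of eigenvalues of $\mathcal T$ above $\mu$ equals the number of positive eigenvalues of $Q-\mu\Gamma_\mu$. In particular, the ordered positive eigenvalues satisfy $\mu_l(Q)\le\mu_l(\mathcal T)\le(1+\|\mathcal S\|^2)\mu_l(Q)$.*

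*(iii) If $Qy=xy$, $\|y\|=1$ and $\|\mathcal S^*y\|\le1$, then $\mathcal T$ has an eigenvalue $\mu>0$ with $|\log(\mu/x)|\le\sqrt2\,\|\mathcal S^*y\|$.*

*Proof.* For an eigenvalue $\mu\le0$, elimination of the first component gives $-(1+\mu)u=\mathcal S^*Q(Q-\mu)^{-1}\mathcal Su$ with $u\ne0$. This proves (i).

For $\mu>0$, the Schur complement of the negative definite second block of $\mathcal T-\mu$ is congruent to $\Gamma_\mu^{-1}-\mu Q^{-1}$. By simultaneous diagonalization, this has the inertia of $Q-\mu\Gamma_\mu$. This proves (ii).

For (iii), we may suppose that $x$ is not an eigenvalue of $\mathcal T$. Put $e=(0,\mathcal S^*y)$, so that $(\mathcal T-x)(y,0)=\sqrt x\,e$. Let $e_\mu$ be the norm of the projection of $e$ on the eigenspace of $\mu$. The second diagonal block of $\mathcal T^{-1}$ is $-(I+\mathcal S^*\mathcal S)^{-1}$, so $\sum e_\mu^2/\mu\le0$. By (i), $\sum e_\mu^2/|\mu|\le2\|e\|^2$. Therefore
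$$1=\sum_\mu\frac{x\,e_\mu^2}{(\mu-x)^2}\le2\|e\|^2\max_\mu\frac{x|\mu|}{(\mu-x)^2}.$$
The last quotient is at most $1/4$ for $\mu<0$, and at most $1/\log^2(\mu/x)$ for $\mu>0$. Since $\|e\|\le1$, the claim follows. □

## 3. The spectrum of the parareal approximation

The operator $Q$ is the orthogonal sum of operators $Q_z$, one for each spatial mode, where $z=\lambda_j/k$. Each $Q_z=W_z^*W_z$ acts on scalar functions of time. Put
$$p=2n+1,\qquad f=(1+z/m)^{-m},\qquad g=(1+z)^{-1}.$$
Let $S$ be the $k\times k$ lower shift. The $n$ parareal iterations multiply the error at $T_0,\dots,T_{k-1}$ by
$$X=\big((f-g)(I-gS)^{-1}S\big)^n.$$
Since $e^{-z}\le f\le g$, we have, as in [8],
$$\|X\|\le\Big(\frac{g-f}{1-g}\Big)^n\le\min\{\rho,1/z\}^n,\qquad \rho:=\max_{z>0}\frac{1-(1+z)e^{-z}}z. \tag{3.1}$$
The maximum is attained at $z_*=1.79\ldots$. For $z\ge1$, the inequality $f\le(1+z/2)^{-2}$ gives
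$$f\le4z^{-2},\qquad g-f\asymp1/z,\qquad|z\partial_zf|+|z\partial_zg|\le5/z. \tag{3.2}$$

Consider the piecewise linear functions on one subinterval, and let $V_0$ consist of those vanishing at both ends. Let $\psi_0,\psi_1\in V_0^\perp$ have end values $(1,0)$ and $(0,1)$, and put $\chi=\langle\psi_0,\psi_1\rangle/\|\psi_0\|^2$. The discrete homogeneous solution $\phi$ has nodal values $(1+z/m)^{-i}$, $0\le i\le m$. It decomposes as
$$\phi=\psi_0+f\psi_1+\phi_0,$$
where $\phi_0$ is its orthogonal projection on $V_0$.

**Lemma 3.1.** *We have*
$$\frac\tau6(a_0^2+a_1^2)\le\|a_0\psi_0+a_1\psi_1\|^2\le\frac\tau3(a_0^2+a_1^2),\qquad|\chi|\le3^{1-m},$$
*and $\|\phi_0\|^2\le\tau(1+m\min\{1,1/z\})$. For $1\le z\le m$, with absolute constants,*
$$\|\phi_0\|^2\asymp\tau m/z,\qquad\|z\partial_z\phi_0\|\le C\|\phi_0\|.$$

*Proof.* The first lower bound is (2.3). The upper bound follows by comparison with the function that has the same end values and zero interior values.

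The nodal values $w_i$ of $\psi_0$ satisfy $w_{i-1}+4w_i+w_{i+1}=0$ and $w_m=0$. Backward induction gives $|w_{i-1}|\ge3|w_i|$. Since $\langle\psi_0,\psi_1\rangle=\tau w_{m-1}/6$, the bound on $\chi$ follows. The upper bound on $\|\phi_0\|\le\|\phi\|$ follows from (2.3) and a geometric sum.

Let $1\le z\le m$, and obtain $\phi^\circ\in V_0$ from $\phi$ by setting its end values to zero. Since $0\le\phi^\circ\le\phi$, we have $\langle\phi_0,\phi^\circ\rangle\ge\|\phi^\circ\|^2$. Hence
$$\|\phi_0\|^2\ge\|\phi^\circ\|^2\ge\frac\tau6\sum_{i=1}^{m-1}e^{-2iz/m}\ge c\,\tau m/z.$$
Finally, $\|z\partial_z\phi_0\|^2\le\|z\partial_z\phi\|^2\le\tau\sum_i(iz/m)^2e^{-iz/m}\le C\tau m/z$. □

On $[T_l,T_{l+1}]$, write a state as $y=\xi_l\psi_0+\xi_{l+1}\psi_1+v_l$, with $v_l\in V_0$ and $\xi_0=0$. Put $(\eta_0,\dots,\eta_{k-1})^T=X(\xi_0,\dots,\xi_{k-1})^T$. On this subinterval, $W_zy=y-\eta_l\phi$. Therefore
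$$\|y\|^2=D(\xi)+\sum_{l=0}^{k-1}\|v_l\|^2,\qquad\|W_zy\|^2=D_z(\xi)+\sum_{l=0}^{k-1}\|v_l-\eta_l\phi_0\|^2, \tag{3.3}$$
where
$$D(\xi)=\sum_l\|\xi_l\psi_0+\xi_{l+1}\psi_1\|^2,\qquad D_z(\xi)=\sum_l\|(\xi_l-\eta_l)\psi_0+(\xi_{l+1}-f\eta_l)\psi_1\|^2.$$
Since $|\eta|\le\rho|\xi|$, Lemma 3.1 gives $D(\xi)\asymp D_z(\xi)\asymp\tau|\xi|^2$, with absolute constants.

**Lemma 3.2.** *At most $2k$ eigenvalues of $Q_z$ differ from $1$. All eigenvalues lie in $[1/(C\kappa_z),C\kappa_z]$, where $C$ is absolute and*
$$\kappa_z=1+m\min\{\rho^{2n},z^{-p}\}.$$
*If $k\ge n+2$ and $1\le z\le m$, the largest eigenvalue is at least $cmz^{-p}$ and the smallest is at most $Cz^p/m$.*

*Proof.* The two forms in (3.3) agree on the subspace $\xi=0$, which has codimension $k$. So at most $k$ eigenvalues lie on each side of $1$.

By (3.1) and Lemma 3.1, $\|\phi_0\|^2|\eta|^2\le\kappa_z\tau|\xi|^2$. The triangle inequality then bounds each form in (3.3) by $C\kappa_z$ times the other.

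For the last statement, take $\xi_1=1$ and all other $\xi_l=0$. Then $\eta_{n+1}=(f-g)^n$, so $\|\phi_0\|^2|\eta|^2\ge c\tau mz^{-p}$. Evaluate the Rayleigh quotient first with $v_l=0$ and then with $v_l=\eta_l\phi_0$. □

To locate the other eigenvalues, we compare with a periodic problem. Define
$$\hat X=\Big(\frac{(f-g)e^{-i\theta}}{1-ge^{-i\theta}}\Big)^n,\qquad
\sigma^2=\frac{\|\phi_0\|^2|\hat X|^2}{\|\psi_0+e^{i\theta}\psi_1\|^2},\qquad
\gamma=\frac{\|(1-\hat X)\psi_0+(e^{i\theta}-f\hat X)\psi_1\|^2}{\|\psi_0+e^{i\theta}\psi_1\|^2}.$$
Note that $\gamma\asymp1$ with absolute constants. Let $\mu_-(z,\theta)\le1\le\mu_+(z,\theta)$ be the roots of
$$(\mu-1)(\mu-\gamma)=\sigma^2\mu. \tag{3.4}$$

**Lemma 3.3.** *Let $\mu_l^\#$ be the decreasing rearrangement of the numbers $\mu_\pm(z,2\pi j/k)$, $0\le j<k$, together with $k(m-2)$ copies of $1$. The eigenvalues of $Q_z$, in decreasing order, satisfy*
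$$\mu^\#_{l+n+1}\le\mu_l(Q_z)\le\mu^\#_{l-n-1}$$
*whenever the indices are in range.*

*Proof.* In (3.3), replace $S$ by the cyclic shift and the condition $\xi_0=0$ by $\xi_0=\xi_k$. The components of the $v_l$ orthogonal to $\phi_0$ give the eigenvalue $1$. A discrete Fourier transform reduces the rest to $2\times2$ blocks unitarily equivalent to
$$\begin{bmatrix}\gamma+\sigma^2&\sigma\\ \sigma&1\end{bmatrix},\qquad\theta=2\pi j/k.$$
Thus the periodic problem has the eigenvalues $\mu_l^\#$.

Since $(I-gS)^{-1}S=g^{-1}((I-gS)^{-1}-I)$, the replacement changes this matrix by rank one. It therefore changes $X$ by rank at most $n$. Both pairs of forms agree on the subspace where $\xi_0=\xi_k=0$ and the two versions of $\eta$ coincide. This subspace has codimension at most $n+1$, so Cauchy interlacing gives the claim. □

We next follow individual eigenvalues as $z$ varies. For $b\in[0,1]$, let $\mathcal T_{z,b}$ be the operator (2.2) formed from $Q_z$ and $\mathcal S_{z,b}=-b(\partial_\tau+kz)^{-1}$, with squared control norm $r\tau|u|^2$. For $b=0$, its positive eigenvalues are those of $Q_z$. Under (D), each mode with $b_j>0$, paired with the control direction $R_h^{-1}B_h^Tv_j/b_j$, gives an invariant subspace on which $\mathcal T$ acts as $\mathcal T_{\lambda_j/k,\,b_j}$.

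For fixed $b$, let $\beta_l^+(z)$ be the logarithm of the $l$th largest eigenvalue of $\mathcal T_{z,b}$. Let $\beta_l^-(z)$ be minus the logarithm of its $l$th smallest positive eigenvalue. We call these functions *branches*. Put
$$\mathcal L=\{1\}\ \text{ if } k<12(n+2),\qquad\mathcal L=\mathbb Z\cap[k/3,2k/3]\ \text{ otherwise}.$$

**Lemma 3.4.** *Let $k\ge n+2$. There is a constant $z_0\ge1$ such that the following hold on $\mathcal Z=\{z: z\ge z_0,\ mz^{-p}\ge z_0\}$, for either sign, all $b\in[0,1]$ and all $l,l'\in\mathcal L$:*
$$|\beta_l(z)-\log(mz^{-p})|\le C, \tag{3.5}$$
$$\frac{c(l'-l)-C}{kz}\le\beta_l(z)-\beta_{l'}(z)\le\frac{C(l'-l)}{kz}\qquad(l<l'), \tag{3.6}$$
$$|\beta_l(z)-\beta_l(z')|\le C|\log(z/z')|. \tag{3.7}$$

*Proof. Part 1 (position and spacing).* By Lemma 2.1(ii), replacing $b$ by $0$ changes each branch by $O((kz)^{-2})$. So we may take $b=0$. If $\mathcal L=\{1\}$, then (3.5) follows from Lemma 3.2 and (3.6) is void.

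Let $k\ge12(n+2)$. On $\mathcal Z$ we have $z\le m$, so both $\chi$ and $f$ are $O(z^{-2})$. Also $\mu_+\asymp\sigma^2\asymp mz^{-p}\ge z_0$. Set $\varepsilon_n=1$ for $n=1$ and $\varepsilon_n=0$ otherwise. Then $\hat X=-\varepsilon_ne^{-i\theta}/z+O(z^{-2})$, also after one differentiation in $\theta$. It follows that
$$\partial_\theta\log\sigma^2=-\frac{2n\sin\theta}z+O(z^{-2}),\qquad\partial_\theta\log\gamma=-\frac{\varepsilon_n\sin\theta}z+O(z^{-2}).$$
Logarithmic differentiation of (3.4) gives
$$\partial_\theta\log\sigma^2=\Big(\frac{\mu_+}{\mu_+-1}+\frac{\mu_+}{\mu_+-\gamma}-1\Big)\partial_\theta\log\mu_+-\frac{\partial_\theta\gamma}{\mu_+-\gamma}.$$
Since $\mu_+\mu_-=\gamma$, the even functions $F_\pm(\theta)=\pm\log\mu_\pm(z,\theta)$ satisfy
$$F_\pm=\log(mz^{-p})+O(1),\qquad zF_\pm'=-a_\pm\sin\theta+O(1/z_0),$$
where $a_+=2n$ and $a_-=2n-\varepsilon_n\ge1$. For large $z_0$ this implies
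$$\frac{F_\pm(\theta')-F_\pm(\theta)}{\theta-\theta'}\asymp\frac1z\qquad\text{for }\theta\in[\tfrac\pi4,\tfrac{3\pi}4],\ \ \theta'\in[0,\pi]\setminus\{\theta\}. \tag{3.8}$$
Hence the $l$th largest of the numbers $F_\pm(2\pi j/k)$ is $F_\pm(2\pi\lfloor l/2\rfloor/k)$ whenever this angle lies in $[\pi/4,3\pi/4]$. That is the case for all indices within $n+1$ of $\mathcal L$. Lemma 3.3 now gives
$$\beta_l^\pm(z)=F_\pm(\pi l/k)+O(1/(kz)),\qquad l\in\mathcal L.$$
This proves (3.5) and, with (3.8), also (3.6).

*Part 2 (dependence on $z$).* Define the injective map $V_z:\mathbb R^k\to V_0^k$ by
$$V_z\zeta=(f-g)^n\big((I-gS)^{-n}\zeta\big)\otimes\phi_0.$$
Then $(\eta_l\phi_0)_l=V_z\zeta$ for $\zeta=S^n(\xi_0,\dots,\xi_{k-1})^T$. Since $g\le1/2$, all singular values of $V_z$ are comparable to $(g-f)^n\|\phi_0\|$. By (3.2) and Lemma 3.1, $\|z\partial_zV_z\|$ is at most a constant times the same quantity.

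Let $\delta=|\log(z'/z)|$ be small, and put $U_0=I+(V_{z'}-V_z)V_z^+$, where $V_z^+$ is the pseudoinverse. Then $\|U_0-I\|\le C\delta$ and $U_0v-V_{z'}\zeta=U_0(v-V_z\zeta)$. By (3.2), we also have $|D_{z'}-D_z|\le C\delta D_z$. Hence the map $U(\xi,v)=(\xi,U_0v)$ satisfies
$$\|U-I\|\le C\delta,\qquad\|W_{z'}Uy\|^2\ge e^{-C\delta}\|W_zy\|^2.$$

Let $\Gamma_\mu$ and $\Gamma'_\mu$ be the operators of Lemma 2.1(ii) for $z$ and $z'$. They increase with $\mu$ and lie between $cI$ and $I$. The resolvent identity gives $\|\mathcal S_{z,b}-\mathcal S_{z',b}\|\le C\delta$. Thus
$$\langle\Gamma'_{\mu'}Uy,Uy\rangle\le e^{C\delta}\langle\Gamma_\mu y,y\rangle\qquad(0<\mu'\le\mu).$$
If $Q_z-\mu\Gamma_\mu$ is positive definite on a subspace, then $Q_{z'}-\mu'\Gamma'_{\mu'}$ is positive definite on its image under $U$, for $\mu'=e^{-2C\delta}\mu$. Lemma 2.1(ii) and the symmetry between $z$ and $z'$ give (3.7) for small $\delta$. Since $\mathcal Z$ is an interval, (3.7) follows in general. □

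## 4. Upper bounds for the number of iterations

For $\omega\ge1$ and $\alpha\ge0$, define
$$\Phi(\omega,\alpha)=\min\Big\{\omega\,m^{\alpha/p},\ \ \omega\,(mL/\omega)^{2\alpha/(p+2\alpha)},\ \ mL\Big\},\qquad\Phi_d=\Phi(k^{1+d/2},d/2).$$
With $J=\omega m^{\alpha/p}$ and $\vartheta=2\alpha/(p+2\alpha)$, this reads
$$\Phi=\min\big\{J,\ J^{1-\vartheta}(L\sqrt m)^\vartheta,\ mL\big\}. \tag{4.1}$$
Thus $\Phi=J$ if $J\le L\sqrt m$, and $\Phi\ge L\sqrt m$ otherwise.

**Theorem 4.1.** *Under (W),*
$$\mathcal N\le C(\Phi_d+L)\qquad\text{and}\qquad\mathcal N\le C'(1+m\rho^{2n})L,$$
*where $C'$ depends only on $r$ and $c_W$.*

*Proof.* We remove outliers by linear factors, as in [1]. Put $\kappa=\max\{1,m\rho^{2n}\}\le m$ and $J=k^{1+d/2}m^{d/(2p)}$. By Lemmas 2.1 and 3.2, there is a constant $C_0\ge2$, depending only on $r$ and $c_W$, with two properties. First,
$$\operatorname{spec}\mathcal T\subset[-C_0,-1]\cup[1/(C_0\kappa),\,C_0\kappa]. \tag{4.2}$$
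Second, for $w\ge1$, the number $\nu(w)$ of positive eigenvalues outside $[1/(C_0w),C_0w]$ satisfies
$$\nu(w)\le2k\,\#\{j:m(\lambda_j/k)^{-p}>w\}\le CJw^{-d/(2p)}. \tag{4.3}$$

*Part 1 (removing all outliers).* Let $q_0(x)=\prod(1-x/\mu)$, over the positive eigenvalues outside $[1/C_0,C_0]$. For $|x|\le C_0$, a dyadic decomposition and (4.3) give
$$\log|q_0(x)|\le C\sum_{i\ge0}(i+1)\nu(2^i)\le CJ.$$
The remaining eigenvalues satisfy $1/C_0\le|x|\le C_0$. Multiplying $q_0$ by a power of $1-x^2/C_0^2$ with exponent $O(J+L)$ shows that $\mathcal N\le C(J+L)$.

*Part 2 (removing large outliers only).* Fix $w\ge1$, and put $a=1/(C_0\kappa)$ and $b=C_0w$. Let $q_1$ be the Chebyshev polynomial for $[a,b]$ of degree $N_1=\lceil L\sqrt{b/a}\,\rceil$, normalized by $q_1(0)=1$. Let $q_2=\prod_{\mu>b}(1-x/\mu)$. Then $|q_1q_2|\le e^{-L}$ on the positive spectrum, and
$$|q_1q_2|\le\exp\big(C(N_1+\nu(w))/\sqrt b\,\big)\quad\text{on }[-C_0,-1].$$

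To damp the negative spectrum, let $i=\lceil\sqrt b\,\rceil$ and $\varphi(x)=\frac12\big(1-\mathsf T_i(1-2x/i^2)\big)$, where $\mathsf T_i$ is the Chebyshev polynomial of degree $i$. Then $\varphi(0)=0$ and $0\le\varphi\le1$ on $[0,b]$. For $s>0$ we have $s\le-\varphi(-s)\le\sinh^2\sqrt s$. Hence
$$q_3=1-\varphi^2/\sinh^4\sqrt{C_0}$$
has degree $O(\sqrt b)$, equals $1$ at zero, maps $[0,b]$ into $[0,1]$, and maps $[-C_0,-1]$ into $[0,1-c]$.

Multiply $q_1q_2$ by a power of $q_3$ with exponent $O(L+(N_1+\nu(w))/\sqrt b)$. This gives
$$\mathcal N\le C\big(L\sqrt{\kappa w}+\nu(w)\big),$$
with $C$ depending only on $C_0$.

For $w=\kappa$ we have $\nu(w)=0$. This proves the second assertion, and hence $\mathcal N\le CmL$. If $J>L\sqrt m$, the choice $w=(J/(L\sqrt m))^{2(1-\vartheta)}$ gives the middle term of (4.1). Together with Part 1, this proves the first assertion. □

## 5. Lower bounds for the number of iterations

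The *logarithmic length* of a set $E\subset(0,\infty)$ is $\int_Edx/x$. Our first lemma is a Bernstein–Walsh type inequality. It uses the classical extremal function for the analytic capacity of a real set [12].

**Lemma 5.1.** *Let $E\subset(0,\infty)$ be a finite union of compact intervals, of logarithmic length $\ell\ge\log4$. If $\deg q\le N$ and $q(0)=1$, then*
$$\max_E|q|\ge\tanh^N(\ell/4)\ge\exp\big(-3Ne^{-\ell/2}\big).$$

*Proof.* For $w\in\mathbb C\setminus E$, put $\Theta(w)=\int_E(x-w)^{-1}dx$. Since $|\operatorname{Im}\Theta|<\pi$, we have $|\tanh(\Theta/4)|<1$. Since $\Theta(w)=O(1/w)$, the function $q\tanh^N(\Theta/4)$ is holomorphic off $E$, including at infinity. The maximum principle at $w=0$ gives the first inequality. The second follows from $2\operatorname{artanh}s\le3s$ for $0\le s\le1/2$. □

The next lemma passes from intervals to finite sets. The *gaps* of $\Sigma$ in an interval are the components of that interval minus $\Sigma$. Their lengths are always measured logarithmically.

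**Lemma 5.2.** *Let $\Sigma\subset(0,\infty)$ be finite, and let $a_i=4^ia$ for $0\le i\le I$, where $a>0$. Let $\ell_i$ be the total length of the $\lfloor3L2^i\rfloor$ longest gaps of $\Sigma$ in $[a_i,a_{i+1}]$, or of all gaps if there are fewer. If $\sum_{i<I}\ell_i\le\Lambda$ and $2^I\ge8e^{\Lambda/2}$, then*
$$\mathcal N(\Sigma,L)\ge\tfrac1{12}\,e^{-\Lambda/2}L\,2^I.$$

*Proof.* Suppose that $q(0)=1$, that $|q|\le e^{-L}$ on $\Sigma$, and that $N=\deg q$ is below the stated bound. Write $q=\prod(1-x/\zeta)$. Replacing each $1/\zeta$ by its real part does not increase $|q|$ on $\mathbb R$, so we may assume that all zeros are real. Then $\log|q|$ is strictly concave away from the zeros. Consequently every component of
$$E=\{x>0:|q(x)|\le e^{-L}\}\supset\Sigma$$
contains a zero.

Let $\nu_i$ be the number of zeros in $(0,a_{i+1}]$. Put $s_i=4e^{\Lambda/2}2^{i-I}$, so that $3Ns_i<L2^i$. We prove $\nu_i\le L2^i$ by downward induction on $i$. If $s_i>1/2$, this follows from $\nu_i\le N$.

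Let $s_i\le1/2$, which forces $i\le I-3$. For $j>i$, at most $\nu_j+1$ components of $E$ meet $[a_j,a_{j+1}]$. The complement of $E$ in that interval has at most $L2^j+2\le3L2^j$ components, each inside a gap of $\Sigma$. Its length is therefore at most $\ell_j$. So the length $\ell$ of $E\cap[a_{i+2},a_I]$ satisfies
$$\ell\ge(I-i-2)\log4-\Lambda,\qquad\text{that is,}\qquad e^{-\ell/2}\le s_i.$$
On this set, $|1-x/\zeta|\ge3$ for each of the $\nu_i$ zeros in $(0,a_{i+1}]$. Divide $q$ by these factors and apply Lemma 5.1. We obtain
$$L+\nu_i\log3\le3Ns_i<L2^i,$$
which completes the induction.

By hypothesis $s_0\le1/2$, so the last inequality holds for $i=0$. It then gives $L<L$, a contradiction. □

By (3.5), eigenvalues near $e^t$ are produced by modes with $z$ comparable to
$$z_t:=(me^{-|t|})^{1/p}.$$
For a constant $t_0$, call $t$ *admissible* if $t_0\le|t|\le\log m-t_0$.

**Lemma 5.3.** *Let $0\le\alpha<p/2$ and $\omega\ge1$. Let $\Sigma\subset(0,\infty)$ be a nonempty finite set, possibly random. Suppose that*
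$$\mathbb P\{\operatorname{dist}(t,\log\Sigma)>\delta\}\le\frac{C_1}{\delta\,\omega z_t^\alpha} \tag{5.1}$$
*for all admissible $t$ and $0<\delta\le1$. Then, for $m\ge m_0$ and each $L\ge1$, we have $\mathcal N(\Sigma,L)\ge c\,\Phi(\omega,\alpha)$ with probability at least $1/2$. Here $c$ and $m_0$ depend only on $\alpha,p,t_0,C_1$.*

*Proof.* We use the notation of (4.1) and put $G(t)=\omega z_t^\alpha=Je^{-\alpha|t|/p}$.

*Part 1 (the case $\Phi\ge C_2L$).* The constant $C_2$ is chosen below. Define
$$[a,b]=\begin{cases}[L^2/J^2,\ 1]&\text{if }J\le L\sqrt m,\\[2pt] [1/m,\ \Phi^2/(mL^2)]&\text{otherwise.}\end{cases}$$
In both cases (4.1) gives
$$1/m\le a\le1\le b\le m,\qquad L\sqrt{b/a}=\Phi,\qquad G(\log b)\ge\Phi.$$
Let $I=\lfloor\log_4(b/a)\rfloor$ and $a_i=4^ia$. For $e^t\in[a_i,a_{i+1}]$ we have $G(t)\ge G_i:=\Phi(a_i/b)^{\alpha/p}\ge1$. The number of gaps counted in $\ell_i$ is at most $n_i:=3L2^i=3\Phi(a_i/b)^{1/2}$.

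Suppose that all $t\in[\log a_i,\log a_{i+1}]$ are admissible. In each gap, the points $t$ within $\delta$ of $\log\Sigma$ have measure at most $2\delta$. By (5.1) and Fubini's theorem, with $\delta=(n_iG_i)^{-1/2}$,
$$\mathbb E\,\ell_i\le2\delta n_i+\frac{C_1\log4}{\delta G_i}\le C\,(a_i/b)^{(1/2-\alpha/p)/2}.$$
Since $\alpha<p/2$, these bounds have a bounded sum. Only $O(1+t_0)$ of the intervals contain an inadmissible point, and each contributes at most $\log4$. Thus $\mathbb E\sum\ell_i\le\Lambda_0$, for a constant $\Lambda_0$ independent of $C_2$.

With probability at least $1/2$, we have $\sum\ell_i\le2\Lambda_0$. Take $C_2=16e^{\Lambda_0}$. Since $2^I\ge\Phi/(2L)$, Lemma 5.2 applies and gives the claim.

*Part 2 (the case $\Phi<C_2L$).* For $m\ge C_2^2$, (4.1) forces $\Phi=J$. If $J<C_2$, use $\mathcal N(\Sigma,L)\ge1$. Otherwise apply Part 1 with $L'=J/C_2\in[1,L]$, for which $\Phi$ is still $J$, and use $\mathcal N(\Sigma,L)\ge\mathcal N(\Sigma,L')$. □

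We now apply this to the branches, taking for $\beta_l$ the sign of $t$. By (3.5) and (3.7), there is a constant $A$ such that the following holds once $t_0$ is large enough.

> **Crossing property.** For admissible $t$, the window $\{z:|\log(z/z_t)|\le A+1\}$ lies in $\mathcal Z$. Each branch $\beta_l$, $l\in\mathcal L$, takes the value $|t|$ at some $z$ with $|\log(z/z_t)|\le A$.

Under (D), let $\Sigma_\tau$ be the set of positive eigenvalues of the blocks $\mathcal T_{\lambda_j/k,\,b_j}$ with $\lambda_j\le1/\tau$.

**Theorem 5.4.** *Assume (W) and (S), and let $k\ge n+2$ and $m\ge m_0$. Then*
$$\mathcal N\ge c\big(m^{1/(4n+2)}+\min\{k,mL\}\big).$$
*If (D) also holds, the same bound is valid for $\mathcal N(\Sigma_\tau,L)$.*

*Proof.* Let $\Sigma$ be the positive spectrum of $\mathcal T$. We claim that, for admissible $t$,
$$\operatorname{dist}(t,\log\Sigma)\le C\min\{(kz_t)^{-1/2},\,k^{-1}\}. \tag{5.2}$$

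Use the branches for $b=0$. Let $l_*=1$ if $\mathcal L=\{1\}$, and $l_*=\lfloor k/2\rfloor$ otherwise. Let $\bar z$ be the point given by the crossing property for $\beta_{l_*}$. Since $1\le k\bar z\le1/\tau$, condition (S) provides $z=\lambda_j/k$ with $|\log(z/\bar z)|\le C(kz_t)^{-1/2}$. For large $t_0$, this $z$ lies in the window. By (3.7),
$$\big|\beta_{l_*}(z)-|t|\big|\le C(kz_t)^{-1/2}. \tag{5.3}$$

Let $C_3$ be a large constant. If $k\le C_3z_t$, the right side of (5.3) is also $O(1/k)$. If $k>C_3z_t$, then by (3.6) the first and last branches in $\mathcal L$ lie on opposite sides of $\beta_{l_*}(z)$, at distance at least $c/z_t$. For large $C_3$, this exceeds the right side of (5.3). So $|t|$ lies between two consecutive branches at $z$, and by (3.6) it is within $C/(kz_t)$ of one of them.

This proves (5.2) with the spectrum of $Q_z$ in place of $\Sigma$. By Lemma 2.1(iii) and (2.4), passing to $\mathcal T$ adds at most $C/(kz_t)$. Hence (5.2) holds. Under (D), apply Lemma 2.1(iii) to the block $\mathcal T_{z,b_j}$ instead. Since $z\le m$, this gives (5.2) for $\Sigma_\tau$.

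By (5.2), condition (5.1) holds with $(\omega,\alpha)=(1,1/2)$ and with $(\omega,\alpha)=(k,0)$. The set is deterministic, so the conclusion of Lemma 5.3 holds with certainty. Finally, $\Phi(1,1/2)=m^{1/(2p)}$ and $\Phi(k,0)=\min\{k,mL\}$. □

*Remark 2.* For the heat equation on the meshes of Remark 1, Theorems 4.1 and 5.4 give $\mathcal N\asymp mL$ when $k\ge mL$, in every dimension. For $d=1$ and fixed $k\ge n+2$ and $L$, they give $\mathcal N\asymp\tau^{-1/(4n+2)}$.

To attain $\Phi_d$, we must prevent different modes from producing nearly the same eigenvalues. Randomizing the spatial eigenvalues achieves this. The averaging below is in the spirit of Wegner's estimate [14].

**Theorem 5.5.** *Let $2\le d\le2n$, $k\ge n+2$, $m\ge m_0$ and $\dim Y_h\ge\tau^{-d/2}$. Let $B_hR_h^{-1}B_h^T=M_h$. For any $M_h$-orthonormal basis $v_j$, define $A_h$ by*
$$\lambda_j=j^{2/d}e^{U_j},$$
*where the $U_j$ are independent and uniform on $[0,1]$. Then (W) and (D) hold, with $c_W=1$. For each $L\ge1$, with probability at least $1/2$,*
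$$\mathcal N\ge\mathcal N(\Sigma_\tau,L)\ge c\,\Phi_d.$$

*Proof.* Fix an admissible $t$ and $0<\delta\le1$, and use the branches for $b=1$. Let $\mathcal R$ be the set of values $\log(kz)$ such that $z$ lies in the window and $|\beta_l(z)-|t||\le\delta$ for some $l\in\mathcal L$.

By the crossing property and (3.7), a single branch contributes measure at least $c\delta$ to $\mathcal R$. By (3.6), we can also select at least $ck$ branches that differ pairwise by more than $2/(kz_t)$ throughout the window. Put $\delta'=\min\{\delta,1/(kz_t)\}$. The sets on which these branches are within $\delta'$ of $|t|$ are disjoint, and each has measure at least $c\delta'$. Therefore
$$|\mathcal R|\ge c\max\big\{\delta,\ \min\{k\delta,1/z_t\}\big\}.$$

The variable $\log\lambda_j$ has density $1$ on $[\frac2d\log j,\frac2d\log j+1]$. For $s\in\mathcal R$ we have $e^s\asymp kz_t$ and $1\le e^s\le1/\tau$. So $s$ belongs to at least $c(kz_t)^{d/2}$ of these intervals with $j\le\dim Y_h$. By independence,
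$$\mathbb P\{\operatorname{dist}(t,\log\Sigma_\tau)>\delta\}\le\prod_j\big(1-\mathbb P\{\log\lambda_j\in\mathcal R\}\big)\le\exp\big(-c(kz_t)^{d/2}|\mathcal R|\big).$$

Put $w=\delta k^{1+d/2}z_t^{d/2}$. Since $d\ge2$, we have $(kz_t)^{d/2}/z_t\ge k$. For $w\ge1$, it follows that
$$(kz_t)^{d/2}|\mathcal R|\ge c\max\big\{w/k,\ \min\{w,k\}\big\}\ge c\sqrt w.$$
The probability is therefore at most $C/w$ for all $w>0$. This is (5.1) with $\omega=k^{1+d/2}$ and $\alpha=d/2<p/2$. Lemma 5.3 completes the proof. □

*Remark 3.* Theorems 4.1 and 5.5 match whenever $L=O(\Phi_d)$. This covers every fixed tolerance and every tolerance equal to a fixed power of $\tau$. The matrices in Theorem 5.5 have the eigenvalue growth of the Laplacian, but we do not claim that they discretize a differential operator.

So far the initial residual has been arbitrary. We now show that the special right-hand side in (2.1) does not help at small tolerances.

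**Theorem 5.6.** *Assume (W) and (D), and let $m\ge m_0$ and $e^{-L}\le\tau^3$. There is a discrete target $\tilde{\mathbf y}$ for which preconditioned MINRES, applied to (2.1) with zero initial guess, needs at least $\mathcal N(\Sigma_\tau,L/12)$ iterations. In particular, for these tolerances, the bounds of Theorem 5.4 under (D) and of Theorem 5.5 are attained by such targets, with smaller constants.*

*Proof.* Let $N=\mathcal N(\Sigma_\tau,L/12)$; we may assume $N\ge1$. By Theorem 4.1, $N\le CmL$. The polynomials of degree less than $N$ with $q(0)=1$ form an affine space of dimension $N-1$. By Helly's theorem, there are at most $N$ points $\mu_i\in\Sigma_\tau$ such that $\max_i|q(\mu_i)|>e^{-L/12}$ for every such $q$.

Let $(y_i,u_i)$ be a unit eigenvector for $\mu_i$ within its block. The eigenvalue equations give
$$u_i=\frac{\mathcal S^*Q^{1/2}y_i}{1+\mu_i},\qquad\mu_i\le(1+\|\mathcal S\|^2)\,\|Q^{1/2}y_i\|^2.$$
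In that block, $b_j\ge1/2$ and $\|\partial_\tau+\lambda_j\|\le3/\tau$. By (2.3), the singular values of $\mathcal S$ there are at least $c\tau$. With (4.2), we obtain
$$\|u_i\|\ge c\tau\frac{\sqrt{\mu_i}}{1+\mu_i}\ge c\tau m^{-1/2}.$$

We combine these vectors by Bang's choice of signs [2]. Let $\hat u_i=u_i/\|u_i\|$, and choose the signs in $w=\sum\pm\hat u_i$ to maximize $\|w\|$. Changing one sign shows that $|\langle w,\hat u_i\rangle|\ge1$. Hence $u=w/\|w\|$ satisfies $|\langle u,u_i\rangle|\ge\|u_i\|/N$ for all $i$.

The vector $u$ lies in the range of $\mathcal S^*$, so we can choose $\tilde{\mathbf y}$ with $\mathcal S^*\tilde{\mathbf y}=u$. In the variables of (2.2), the initial residual is then the unit vector $(0,u)$. After fewer than $N$ steps, the residual norm is
$$\|q(\mathcal T)(0,u)\|\ge\max_i|q(\mu_i)|\,|\langle u,u_i\rangle|\ge\frac{c\,\tau\,e^{-L/12}}{m^{3/2}L}\ge\frac{c\,e^{-11L/12}}L.$$
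The last step uses $m\le1/\tau$ and $\tau\ge e^{-L/3}$. Since $L\ge3\log m$, the right side exceeds $e^{-L}$ when $m_0$ is large. The final assertion holds because replacing $L$ by $L/12$ changes $\Phi$ by at most a factor $12$. □

## 6. Parallel scalability

Count one unit of time for each implicit Euler step, fine or coarse, and assign one processor to each subinterval. A MINRES iteration with the parareal preconditioner then takes between $c(m+k)$ and $Cn(m+k)$ units, with absolute constants. The sequential second algorithm of [11] corresponds to $Q=I$. By Lemma 2.1 it needs $O(L)$ iterations, and so $O(mkL)$ units.

**Corollary 6.1.** *Assume (W) and (S), fix $n$, and let $k\ge n+2$ and $m\ge m_0$. In this cost model, the worst-case time with the parareal preconditioner is at least $c\,mk$. At fixed tolerance, the ratio of sequential to parallel worst-case time is therefore bounded, however many processors are used.*

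*Proof.* By Theorem 5.4, the time is at least $c(m+k)\min\{k,m\}\ge c\,mk$. □

It remains to determine how fast $n$ must grow. This requires constants that do not depend on $n$.

**Theorem 6.2.** *There are absolute constants $c,C$ with the following property. Fix $m,n,L,r$ with $m\rho^{2n}\ge C$. For any family of problems with $k\to\infty$ that satisfies (W) and (S) uniformly,*
$$\liminf_{k\to\infty}\mathcal N\ge c\,m\rho^{2n}L.$$
*Consequently, under (W) and (S) and for fixed $r$ and $L$, a rule $n=n(m)$ bounds $\mathcal N$ uniformly in $k$ and $m$ if and only if*
$$n(m)\ge\frac{\log m}{2\log(1/\rho)}-O(1). \tag{6.1}$$

*Proof.* Let $E=\{\mu_\pm(z,0):z_*\le z\le m\}$. This is a union of two compact intervals, and it does not depend on $k$.

*Part 1 (the length of $E$).* At $z=z_*$ we have $f=e^{-z_*}+O(1/m)$. The hypothesis implies $n\le\log m$, so $|\hat X(0)|=(\rho-O(1/m))^n\ge c\rho^n$. Lemma 3.1 and (3.4) give
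$$\mu_+(z_*,0)\ge\sigma^2\ge c\,m\rho^{2n},\qquad\mu_-(z_*,0)=\frac\gamma{\mu_+}\le\frac C{m\rho^{2n}}.$$
At $z=m$, both roots are comparable to $1$. All these constants are absolute. Hence the logarithmic length of $E$ satisfies $\ell\ge2\log(m\rho^{2n})-C$.

*Part 2 (the spectrum fills $E$).* Fix $z\in[z_*,m]$ and a sign. By (S), there are modes with $\lambda_j/k\to z$ as $k\to\infty$. The $2n+3$ numbers $\mu_\pm(\lambda_j/k,2\pi i/k)$, $0\le i\le2n+2$, tend to $\mu_\pm(z,0)$. By Lemma 3.3, so does an eigenvalue of $Q_{\lambda_j/k}$. By Lemma 2.1(iii) and (2.4), so does an eigenvalue of $\mathcal T$.

*Part 3 (passage to the limit).* Let $N=\liminf\mathcal N$, which is finite by Theorem 4.1. Along a subsequence, there are polynomials of degree at most $N$ that equal $1$ at zero and are bounded by $e^{-L}$ on the spectrum. They are bounded at $N+1$ points converging to distinct points of $E$, so a further subsequence converges. Its limit equals $1$ at zero and is bounded by $e^{-L}$ on $E$. Lemma 5.1 gives $N\ge Le^{\ell/2}/3\ge c\,m\rho^{2n}L$.

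Condition (6.1) says exactly that $m\rho^{2n(m)}$ is bounded. It is necessary by the bound just proved, and sufficient by Theorem 4.1. □

*Remark 4.* These results are consistent with the MINRES experiments in [11, Tables 5.7 and 5.8]. There $m\le64$ and $n\ge2$, so $m\rho^{2n}<0.51$, and Theorem 4.1 gives a bounded count. Moreover, for $d=1$, $n=2$ and fixed $k$, the eventual growth is only $\tau^{-1/10}$. Our lower bounds are asymptotic, and we report no new computations.

## 7. Conclusion

The block parareal preconditioner of [11] is scalable in $k$ when the number $m$ of fine steps per subdomain is fixed. The dependence on $1/\tau$ in its analysis can be reduced to a dependence on $m$, but it cannot be removed from the iteration count. For the heat equation on fine meshes, a fixed number of parareal iterations gives only bounded worst-case speedup at fixed tolerance. About $0.4135\log m$ parareal iterations are necessary and sufficient for a uniformly bounded count, and they give parallel time $O((m+k)L\log m)$.

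The three-regime bound $\Phi_d$ is sharp in the class (W) for $2\le d\le2n$. For the Laplacian itself, we have proved sharpness only in the cases of Remark 2. The other regimes for the Laplacian remain open, as do problems with a terminal cost and zero initial guesses at tolerances above $\tau^3$.
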